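# Continuum Transformers Forecast Dissipative PDEs In Context at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers for time-dependent PDEs are prompted with consecutive frames of one trajectory and asked for the frames that follow. Continuum transformers are known to be able to run operator gradient descent on their context. The accompanying optimality result, however, rests on a Gaussian hypothesis that excludes trajectories, and it gives no rate. We determine how well a trajectory can be forecast from its own past.

Consider an unknown semilinear parabolic equation of order $q$ in $d$ dimensions, with a polynomial or suitably analytic nonlinearity, and any bounded solution, chaotic or not. We prove that, at all but $\sqrt n$ of the first $n$ times, operator gradient descent forecasts $c(\log n)^{2+q/d}$ steps ahead with error $\exp(-c(\log n)^{2+q/d})$. For two-dimensional Navier–Stokes flow the exponent is $3$. No prior, mixing or ergodicity is assumed. Over the class of evolution equations that the theorem covers, no forecaster improves either the accuracy or the horizon beyond the constant $c$. Softmax attention with identity weights attains the one-step rate up to a factor $\log\log n$ in the exponent. The main tool is a volume contraction inequality for kernel matrices along a dissipative flow.

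## 1 Introduction

A transformer can learn from examples in its prompt, and one explanation is that its layers carry out gradient descent on those examples [2, 3]. The same behavior appears when the tokens are functions and the task is to solve a PDE [5, 6]. Mishra, Patel and Tewari [1] extended the explanation to this setting. They showed that continuum transformers [4] can perform gradient descent in an RKHS of operators. They also identified the infinite-depth limit with the Bayes predictor when the outputs are centered Gaussian given the inputs.

The application that motivates [1] is the time rollout, in which the examples are consecutive frames of one solution. There each output is the next input, so the Gaussian hypothesis fails. The examples are deterministic functions of one another, and the operator to be learned is a nonlinear map of an infinite-dimensional space. The basic question therefore remains: *given $n$ frames of an unknown PDE, how accurately and how far ahead can one forecast?*

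The usual baseline is to find the past frame closest to the present one and copy what followed it. This is Lorenz's method of analogues [7], which has also been proposed as an account of how pretrained models forecast chaos [8]. Its error decays like a small power of $n$, and under positive entropy its horizon has order $\log n$ [9]. We show that operator gradient descent does much better, and we find the optimal rate. With $a=q/d$, our contributions are as follows.

- **A forecasting guarantee.** On every bounded trajectory, operator gradient descent attains error $\exp(-c(\log n)^{2+a})$ over an autoregressive rollout of $c(\log n)^{2+a}$ steps, at all but $\sqrt n$ starting times (Theorem 3.4). Softmax attention nearly matches the one-step rate with no tuned weights (Theorem 3.5).
- **A matching lower bound.** Both the accuracy and the horizon are optimal among all forecasters (Theorem 3.7).
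- **A geometric theorem.** After any analytic feature map, the whole trajectory lies within $\varepsilon$ of a linear space of dimension $\exp(C(\log\frac1\varepsilon)^{1/(2+a)})$ (Theorem 3.3).

## 2 Background

### 2.1 Continuum Transformers on Time Rollouts

Let $\mathcal X$ be a real separable Hilbert space with norm $|\cdot|$. We take the time between frames as the unit and write $u_t=u(t)$ for $t=0,1,2,\dots$. At time $t$ the context tokens are $(u_s,u_{s+1})$ for $0\le s<t$, and the query token is $(f,0)$.

We use the construction of [1, Theorem 3.1]. The key and query operators are the identity, the value operator is $\mathrm{diag}(0,-\eta I)$, and the attention operator is $H(f,f')I$ for a scalar function $H$. A layer replaces each token $(f,y)$ by $(f,\ y-\eta\sum_{s<t}H(f,u_s)y_s)$, where $y_s$ is the second entry of context token $s$. By induction, after $\ell$ layers $y_s=u_{s+1}-O_\ell(u_s)$ and the query token holds $-O_\ell(f)$, where

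$$O_0=0,\qquad O_{\ell+1}(f)=O_\ell(f)+\eta\sum_{s<t}H(f,u_s)\big(u_{s+1}-O_\ell(u_s)\big).\tag{1}$$

If $H$ is a positive semidefinite kernel $\kappa(f,f')=\langle\Phi(f),\Phi(f')\rangle$, then (1) is operator gradient descent in the RKHS of $\kappa I$. The $h$-step forecast of the depth-$m$ transformer feeds each prediction back as the next query:

$$\hat u_{t,0}=u_t,\qquad \hat u_{t,h}=O_m(\hat u_{t,h-1}).$$

### 2.2 Power Series on a Hilbert Space

A *power series* is an expression $\Psi(w)=\sum_{l\ge0}\Psi_l\,w^{\otimes l}$, where each $\Psi_l$ is a bounded operator from the Hilbert tensor power $\mathcal X^{\otimes l}$ to a fixed Hilbert space. Put $\|\Psi\|_\rho=\sum_l\|\Psi_l\|\rho^l$. We write $\circ$ for the entrywise product of matrices and use three facts.

- **(P1)** $\|\Psi(v+\cdot)\|_\rho\le\|\Psi\|_{|v|+\rho}$, by the binomial expansion.
- **(P2)** $\|\psi\Psi\|_\rho\le\|\psi\|_\rho\|\Psi\|_\rho$ for scalar $\psi$, since operator norms multiply under tensor products.
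- **(P3)** If $|z_i|<1$ and $X=[\langle z_i,z_j\rangle]$, then
$$[\langle\Psi(\rho z_i),\Psi(\rho z_j)\rangle]\preceq\|\Psi\|_\rho\sum_l\|\Psi_l\|\rho^lX^{\circ l}\preceq\|\Psi\|_\rho^2\sum_lX^{\circ l}.$$

For (P3), apply Cauchy–Schwarz to $|\sum_i\alpha_i\Psi(\rho z_i)|\le\sum_l\|\Psi_l\|\rho^l\,|\sum_i\alpha_iz_i^{\otimes l}|$.

The basic example is $\Theta(z)=\bigoplus_{l\ge0}z^{\otimes l}$, the feature map of the Drury–Arveson kernel $(1-\langle z,z'\rangle)^{-1}$ [17].

## 3 Theoretical Characterization

### 3.1 Forecasting Model

Fix a self-adjoint operator $A\succeq I$ on $\mathcal X$ with an orthonormal eigenbasis and nondecreasing eigenvalues satisfying

$$c_0k^a\le\lambda_k\le C_0k^a,\qquad a>0.$$

For an elliptic operator of order $q$ in dimension $d$, Weyl's law gives $a=q/d$. Let $\mathcal V$ be the space with norm $|w|_{\mathcal V}=|A^{1/2}w|$, and let $\mathcal V'$ be its dual.

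**Definition 3.1.** Fix $R,M>0$. A trajectory $u:[0,\infty)\to\mathcal X$ is *admissible* if it is continuous, $|u(t)|_{\mathcal V}\le R$ for all $t$, $\dot u\in L^2_{\rm loc}(\mathcal V')$, and

$$\dot u+L(t)u=F(t,u)\tag{2}$$

for some measurable, $1$-periodic $L$ and $F$ with the following properties.

1. (Dissipation) $L(t):\mathcal V\to\mathcal V'$ is bounded and linear, and $\langle L(t)w,w\rangle\ge|w|_{\mathcal V}^2$.
2. (Analyticity) $F(t,\cdot)$ is a power series on $\mathcal X$ with values in $\mathcal V'$, and $\|F(t,\cdot)\|_{20R}\le M$.

Autonomous equations are a special case. Section 5 verifies the definition for Navier–Stokes and other standard PDEs. The forecaster is not told $L$ or $F$. Unless stated otherwise, the constants $c,C>0$ and the meaning of "large $n$" depend only on $(A,R,M)$.

### 3.2 Dissipation Collapses the Feature Space

Kernel methods predict well when the features of the query nearly lie in the span of the features of the context. We therefore bound the dimension that the features of a trajectory can occupy.

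The classical trace formula shows that a dissipative flow contracts infinitesimal volumes [12, 13]. We prove a version for the volume spanned by the *features* of $N$ nearby solutions. A monomial $z^\nu$ is damped at rate $\sum_k\nu_k\lambda_k$, and the $N$-th smallest such rate has order $(\log N)^{1+a}$. Among $N$ frames, polynomially many have pasts that stayed close together for a time of order $\log N$. The product of this rate and this time gives the exponent $2+a$. The proof is in Appendices A and B.

**Definition 3.2.** Let $0<\rho\le R$. A Hilbert-space-valued map $\Phi$ is *$(Q,\rho,B)$-analytic along $u$* if the integer times can be split into $Q$ classes with the following property. For each $s$ there is a power series $\Psi_s$ with $\|\Psi_s\|_\rho\le B$ such that $\Phi(u_t)=\Psi_s(u_t-u_s)$ whenever $t$ is in the class of $s$ and $|u_t-u_s|\le\rho$.

**Theorem 3.3.** *Let $u$ be admissible and let $\Phi$ be $(Q,\rho,B)$-analytic along $u$. For each $0<\varepsilon\le1/2$ there is a linear space $W$ with*

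$$\sup_{t=0,1,\dots}\operatorname{dist}(\Phi(u_t),W)\le\varepsilon,\qquad \dim W\le\exp\!\big(C(\log\tfrac1\varepsilon)^{1/(2+a)}\big).$$

*The constant $C$ depends only on $A,R,M,Q,\rho,B$.*

### 3.3 Operator Gradient Descent Forecasts Beyond the Logarithmic Horizon

A long rollout needs the learned operator to be accurate on the trajectory and stable near it. We obtain both from a kernel whose RKHS contains an operator of bounded norm sending each frame to the next. The kernel joins local copies of the Drury–Arveson kernel by hat functions of finitely many low modes. It is given explicitly in (7), and the theorem is proved in Appendix D.

**Theorem 3.4.** *There is a kernel $\kappa$, depending only on $(A,R,M)$, such that the following holds for all large $n$. Run (1) with $H=\kappa$, $\eta=1/(2n)$ and any depth $m\ge\exp(C(\log n)^{2+a})$. Then for every admissible trajectory, at all but at most $\sqrt n$ of the times $1\le t\le n$,*

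$$|\hat u_{t,h}-u_{t+h}|\le\exp\!\big(-c(\log n)^{2+a}\big)\qquad\text{for all }1\le h\le c(\log n)^{2+a}.$$

The required depth is polynomial in the inverse of the error. The exceptional times allow for the trajectory entering a region that it has not visited before.

### 3.4 Softmax Attention Needs No Knowledge of the Equation

It is suggested in [1] that the attention kernel be estimated separately for each family of PDEs. For one-step forecasts, standard attention already comes close to the rate above. Let

$$H(f,u_s)=\frac{e^{\langle f,u_s\rangle}}{\sum_{s'<t}e^{\langle f,u_{s'}\rangle}},\qquad\eta=1.\tag{3}$$

The flow map need not lie in the RKHS of the exponential kernel. In Appendix E we approximate it by a polynomial along the trajectory, and finite depth controls the remainder.

**Theorem 3.5.** *Let $n$ be large and $n^2\le m\le\exp(c(\log n)^{2+a})$. For every admissible trajectory, the depth-$m$ transformer (3) satisfies*

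$$|\hat u_{t,1}-u_{t+1}|\le Cn\exp\!\big(-c\log m/\log\log m\big)$$

*at all but at most $\sqrt n$ of the times $1\le t\le n$. At the largest allowed depth, the error is at most $\exp(-c'(\log n)^{2+a}/\log\log n)$ for some $c'>0$.*

Both theorems also have a form for a random task and a fixed context length.

**Corollary 3.6.** *Let $u$ be a random admissible trajectory whose frames form a stationary sequence. The equation may be random, with any distribution. Then the bound of each of Theorems 3.4 and 3.5 holds at $t=n$ with probability at least $1-n^{-1/2}$.*

### 3.5 No Forecaster Does Better

A *forecaster* is any family of measurable maps from $(u_0,\dots,u_t)$ to predictions $\hat u_{t,h}$. For the lower bound we build deterministic equations that imitate dynamical noise. The damped modes store the last $O(\log n)$ values of a chaotic signal. A polynomial of degree $O(\log n)$ reads this record and applies a small, arbitrarily prescribed kick at each step. The proof is in Appendix F.

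**Theorem 3.7.** *For every $A$ there are $R,M,C$ such that the following holds for all large $n$. For every forecaster there is an admissible trajectory on which, at no fewer than $n/2$ of the times $1\le t\le n$,*

$$|\hat u_{t,1}-u_{t+1}|\ge\exp\!\big(-C(\log n)^{2+a}\big)\quad\text{and}\quad|\hat u_{t,h}-u_{t+h}|\ge\tfrac1{20}\ \text{ for }h=\lceil C(\log n)^{2+a}\rceil.$$

For comparison, we record the much simpler linear case, proved in Appendix G. Its upper bound is a volume argument of the kind used for Krylov methods [28].

**Proposition 3.8.** *If $F(t,\cdot)$ is linear, then (1) with $H(f,f')=\langle f,f'\rangle$, a sufficiently small step and infinite depth gives $|\hat u_{n,1}-u_{n+1}|\le C\exp(-cn^{1+a})$ for every $n\ge1$. For suitable $R,M$ and all large $n$, every forecaster has error at least $\exp(-Cn^{1+a})$ at time $n$ on some such trajectory.*

## 4 Related Works

The closest work is [1], whose construction (1) we use unchanged and which builds on [3]. Cole et al. [25] prove generalization bounds for in-context learning of linear elliptic problems from independent examples. Yan et al. [27] realize preconditioned Richardson iteration for kernel regression with transformers, and Appendix E takes a similar view of the softmax normalization.

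Learning general Lipschitz operators requires exponentially many samples [22]. For holomorphic operators, algebraic rates are known under independent sampling [23, 24]. Oliveira [26] treats dependent data, with bounds involving log-determinants that must be controlled to obtain rates. Theorem 3.3 gives such control for the scalar kernels used here. Spatial analyticity of solutions [14], combined with a count of monomials, would lead only to the exponent $1+1/d$. For planar flow that is $3/2$, compared with our $3$.

For finite-dimensional chaos, Farmer and Sidorowich [10] proposed local polynomial forecasts and gave scaling arguments for their power-law errors. Steinwart and Anghel [11] proved consistency of kernel forecasts under decay of correlations. We know of no earlier matching upper and lower bounds for forecasting a class of nonlinear parabolic equations from one trajectory.

Our proofs borrow several ideas. Volume contraction is the basis of attractor dimension estimates [12, 13]. Lifting a nonlinear equation to tensor powers is Carleman linearization [15], whose stability under dissipation is exploited in [16]. Grouping points into small clusters and bounding a determinant through Taylor coefficients appears in [18, 19]. Lemma C.2 is the standard information-gain argument [20, 21]. The new steps are Lemma A.1, its use along shared pasts, and the lower-bound construction.

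## 5 Examples

Let $q$ be even, $\mathcal X=H^s(\mathbb T^d)$ with $s>d/2$, and $A=I+\nu(-\Delta)^{q/2}$ with $\nu>0$. Fields may be vector-valued. Then $\mathcal V'=H^{s-q/2}$ and $a=q/d$.

With $\langle k\rangle=(1+|k|^2)^{1/2}$, we have $\sum_{j+l=k}\langle j\rangle^{-2s}\langle l\rangle^{-2s}\le C\langle k\rangle^{-2s}$. By Cauchy–Schwarz in Fourier coefficients, pointwise multiplication therefore extends to a bounded operator $H^s\otimes H^s\to H^s$. Hence the analyticity condition holds for

$$F(t,u)=\Pi\sum_{|\alpha|\le q/2}\partial^\alpha P_\alpha(t,x,u),$$

where $\Pi$ is a bounded Fourier multiplier and each $P_\alpha$ is a polynomial in $u$ with coefficients bounded in $H^s$. A multiple of the identity can be added to both $L$ and $F$, so a Gårding inequality suffices for dissipation.

| Equation | $q$ | $d$ | Exponent $2+a$ |
|---|---|---|---|
| Navier–Stokes in the plane | 2 | 2 | $3$ |
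| Kuramoto–Sivashinsky | 4 | 1 | $6$ |
| Polynomial reaction–diffusion systems | 2 | $d$ | $2+2/d$ |
| Navier–Stokes in space | 2 | 3 | $8/3$ |

For Navier–Stokes, $\Pi$ is the Leray projection and the nonlinearity is $-\operatorname{div}(u\otimes u)$. In the first two rows, smooth mean-zero data (and smooth, steady, mean-zero forcing for Navier–Stokes) give solutions bounded for all time in every Sobolev space [13, 29]. In the last two rows, the theorems apply to any solution that stays bounded in $\mathcal V$.

## 6 Discussion

Operator gradient descent attains the optimal forecasting rate on time rollouts of dissipative equations. The exponent depends only on the order of the dissipation and the spatial dimension. The strength of the nonlinearity enters only through the constants.

The results have limits. Frames are observed without noise, and the constants may be very large at high Reynolds number. The weights are constructed, and we do not analyze pre-training. The equations in the lower bound are nonlocal and time-periodic. Sharpness therefore refers to the class in Definition 3.1, and a forecaster that knows the equation belongs to a smaller family may do better. We do not know whether softmax attention attains the horizon of Theorem 3.4.

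## A Volume Contraction in Feature Space

In Appendices A–C, a *solution* is a solution of one fixed equation (2) on the interval in question, with the bound and regularity of Definition 3.1. By periodicity, integer time shifts of an admissible trajectory are solutions. Set

$$b=\frac M{8R},\qquad\omega=1+b^2,\qquad\tau=\frac{\log2}\omega.$$

**Lemma A.1.** *Let $v,v_1,\dots,v_N$ be solutions on $[t_0,t_1]$, and let $\varrho(t)=\varrho(t_0)e^{\omega(t-t_0)}\le8R$ there. Put*

$$z_i=\frac{v_i-v}\varrho,\qquad K=\big[(1-\langle z_i,z_j\rangle)^{-1}\big]_{i,j\le N}.$$

*Suppose $|z_i(t_0)|\le1/2$ for all $i$. Then $|z_i|\le1/2$ throughout, and $K$ is nonincreasing in the semidefinite order. For $N\ge4$,*

$$\big(\det K(t_1)\big)^{1/N}\le\tfrac43\exp\!\big(-c\,(t_1-t_0)(\log N)^{1+a}\big).\tag{4}$$

*Proof.* **The linear Gram matrix.** We have $\dot z_i=-Lz_i-\omega z_i+G(z_i)$, where

$$G(z)=\frac{F(t,v+\varrho z)-F(t,v)}\varrho=\sum_{l\ge1}G_lz^{\otimes l}.$$

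By (P1), $\|G_l\|\le M(16R)^{-l}\varrho^{l-1}\le b2^{-l}$.

Let $X=[\langle z_i,z_j\rangle]$ and $Y=[\langle z_i,z_j\rangle_{\mathcal V}]$. By the Lions–Magenes lemma, $X$ is absolutely continuous and obeys the product rule. For $\alpha\in\mathbb R^N$ put $z=\sum\alpha_iz_i$ and $g=\sum\alpha_iG(z_i)$. Then

$$\alpha^\top\dot X\alpha=-2\langle Lz,z\rangle-2\omega|z|^2+2\langle g,z\rangle\le-|z|_{\mathcal V}^2-2\omega|z|^2+|g|_{\mathcal V'}^2.$$

As long as all $|z_i|<1$, (P3) gives

$$\dot X\preceq-Y-2\omega X+b^2\sum_{l\ge1}2^{-l}X^{\circ l}.\tag{5}$$

The diagonal of the right side is nonpositive, so $|z_i|\le1/2$ persists.

**The kernel matrix.** We have $\dot K=K^{\circ2}\circ\dot X$, and $K^{\circ2}=\sum_{l\ge0}(l+1)X^{\circ l}\succeq0$. By the Schur product theorem we may multiply (5) entrywise by $K^{\circ2}$. In the result, the coefficient of $X^{\circ p}$ coming from the last two terms is

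$$-2\omega p+b^2\sum_{l=1}^p2^{-l}(p-l+1)\le0.$$

Each $X^{\circ p}$ is positive semidefinite, so

$$\dot K\preceq-K^{\circ2}\circ Y\preceq0.\tag{6}$$

**The determinant.** Use coordinates in the eigenbasis of $A$. For a finitely supported multi-index $\nu$, put

$$E_\nu=\sum_k\nu_k\lambda_k,\qquad \psi_\nu=\sqrt{|\nu|!/\nu!}\,\big(z_i^\nu\big)_{i\le N}\in\mathbb R^N.$$

Take the identity $(1-\sum_kx_k)^{-1}=\sum_\nu\frac{|\nu|!}{\nu!}x^\nu$ and its image under $\sum_k\lambda_kx_k\partial_k$, and set $x_k=z_{ik}z_{jk}$. This gives

$$K=\sum_\nu\psi_\nu\psi_\nu^\top,\qquad K^{\circ2}\circ Y=\sum_\nu E_\nu\psi_\nu\psi_\nu^\top.$$

Both series converge absolutely because $z_i\in\mathcal V$ and $|z_i|\le1/2$.

If $K(t_1)$ is singular, (4) is trivial. Otherwise $K$ is invertible throughout, by (6). The numbers $\pi_\nu=\psi_\nu^\top K^{-1}\psi_\nu$ lie in $[0,1]$ and sum to $N$. Hence, whenever $E>0$ satisfies $\#\{\nu:E_\nu<E\}\le N/2$,

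$$\frac{d}{dt}\log\det K=\operatorname{tr}(K^{-1}\dot K)\le-\sum_\nu E_\nu\pi_\nu\le-\frac{NE}2.$$

For any $s>0$, comparing a sum with an integral gives

$$\#\{\nu:E_\nu<E\}\le e^{sE}\prod_k(1-e^{-s\lambda_k})^{-1}\le\exp(sE+Cs^{-1/a}).$$

At $s=E^{-a/(1+a)}$ the right side is $\exp(CE^{1/(1+a)})$. So $E=c(\log N)^{1+a}$ is allowed for $N\ge4$. Integrate in time, and use Hadamard's inequality $\det K(t_0)\le(4/3)^N$. ∎

The same inequality gives the covering estimate that we need.

**Lemma A.2.** *There is a constant $N_0\ge2$ with the following property. A finite family of solutions on $[t_0,t_0+\tau]$, of diameter at most $\delta\le2R$ at time $t_0$, can be split into at most $N_0$ groups of diameter at most $\delta/2$ at time $t_0+\tau$.*

*Proof.* Choose a maximal subfamily that is $\delta/4$-separated at time $t_0+\tau$. It suffices to bound its size $N$, and we may assume $N\ge4$. Apply Lemma A.1 with $v$ in the subfamily and $\varrho(t_0)=2\delta$. At the final time $\varrho=4\delta$, so the $z_i$ are $1/16$-separated.

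Put $\beta=512\log(2N)$. The matrix $[e^{-\beta|z_i-z_j|^2/2}]$ has unit diagonal and off-diagonal entries at most $1/(2N)$, so it is $\succeq I/2$. Multiplying on both sides by $\operatorname{diag}(e^{\beta|z_i|^2/2})$ gives $[e^{\beta\langle z_i,z_j\rangle}]\succeq I/2$. Since $\beta^l/l!\le e^\beta$, it follows that $K\succeq e^{-\beta}I/2$. By (4),

$$\tfrac12(2N)^{-512}\le\tfrac43\exp\!\big(-c\tau(\log N)^{1+a}\big).$$

As $a>0$, this bounds $N$. ∎

## B Feature Dimension Proof

*Proof of Theorem 3.3.* Suppose $t_1<\dots<t_N$ are integer times such that each $\Phi(u_{t_i})$ is at distance more than $\varepsilon$ from the span of its predecessors. It suffices to show that $(\log N)^{2+a}\le C\log(1/\varepsilon)$, since greedy selection then produces $W$. We may assume that $N$ exceeds a large constant.

Put $j=\lfloor\log N/(4\log N_0)\rfloor$. Discard the times $t_i<3j\tau$, which leaves at least $N/2$. For the rest, $v_i(s)=u(t_i+s)$ is a solution on $[-3j\tau,0]$.

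Apply Lemma A.2 successively $2j$ times, starting from diameter $2R$. This splits the family into at most $N_0^{2j}\le\sqrt N$ groups. At time $-j\tau$ each group has diameter at most $2R4^{-j}\le\rho2^{-j}/2$. By the pigeonhole principle, some $N'\ge\sqrt N/(2Q)\ge N^{1/3}$ of the times share both a group and a class of Definition 3.2.

Apply Lemma A.1 to these $N'$ solutions on $[-j\tau,0]$, with $v$ one of them and $\varrho(s)=\rho e^{\omega s}$. Let $\Gamma$ be the Gram matrix of their features $\Phi(u_{t_i})$. Definition 3.2 and (P3) give $\Gamma\preceq B^2K(0)$.

On the other hand, $\det\Gamma$ is the product of the squared distances of these features from the spans of their predecessors. Passing to a subfamily only increases those distances. Therefore

$$\varepsilon^2\le(\det\Gamma)^{1/N'}\le\tfrac43B^2\exp\!\big(-cj\tau(\log N')^{1+a}\big)\le C\exp\!\big(-c(\log N)^{2+a}\big).\qquad∎$$

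## C The Local Flow Map and Exceptional Times

Fix an admissible trajectory and put $r=2Re^{-\omega}$.

**Lemma C.1.** *For every $g\in\mathcal X$ there is an $\mathcal X$-valued power series $S_g$ with $\|S_g\|_r\le17R$ such that $u_{t+1}=S_g(u_t-g)$ whenever $|u_t-g|\le r/4$.*

*Proof.* If no frame is within $r/4$ of $g$, take $S_g=0$. Otherwise fix such a frame $u_s$. Apply Lemma A.1 on $[0,1]$ with $v=u(s+\cdot)$ and $\varrho(0)=4r$, so that $\varrho(1)=8R$. For any finite set of shifts $u(t+\cdot)$ with $|u_t-u_s|\le2r$, we get $X(1)\preceq K(1)\preceq K(0)$.

Thus $\Theta(z_t(0))\mapsto z_t(1)$ extends to a linear contraction $T$, which we set to zero on the orthogonal complement of these vectors. The series $S(w)=u_{s+1}+8R\,T\Theta(w/(4r))$ satisfies $u_{t+1}=S(u_t-u_s)$ for all such $t$, and $\|S\|_{2r}\le17R$. Re-expand it at $g-u_s$ using (P1). ∎

Now let $\Phi$ be as in Theorem 3.3, and put $\Sigma_t=\sum_{s<t}\Phi(u_s)\Phi(u_s)^*$. Call $t$ *$(\gamma,h)$-good* if

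$$\langle\Phi(u_{t'}),(\gamma I+\Sigma_t)^{-1}\Phi(u_{t'})\rangle\le1\qquad\text{for all }t\le t'<t+h.$$

**Lemma C.2.** *For $0<\gamma\le1/2$, at most $h\exp(C(\log\frac1\gamma)^{1/(2+a)})$ times fail to be $(\gamma,h)$-good.*

*Proof.* Take failing times $t_1<\dots<t_N$ in one residue class modulo $h$, with witnesses $t_i'$. Then $t_i'<t_{i+1}$. Let $\phi_i=\Phi(u_{t_i'})$, with Gram matrix $\Gamma$. Since $\sum_{l<i}\phi_l\phi_l^*\preceq\Sigma_{t_i}$, the matrix determinant lemma gives

$$\det(I+\Gamma/\gamma)=\prod_i\Big(1+\Big\langle\phi_i,\Big(\gamma I+\sum_{l<i}\phi_l\phi_l^*\Big)^{-1}\phi_i\Big\rangle\Big)\ge2^N.$$

Take $W$ from Theorem 3.3 with $\varepsilon^2=\gamma/4$, and split $\Gamma=\Gamma_W+\Gamma_\perp$ according to $W\oplus W^\perp$. The first part has rank at most $\dim W$ and norm at most $NB^2$. The second has trace at most $N\gamma/4$. Hence

$$2^N\le\det(I+\Gamma_W/\gamma)\det(I+\Gamma_\perp/\gamma)\le(1+NB^2/\gamma)^{\dim W}e^{N/4}.$$

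Using $\log N\le\sqrt N$, we get $\sqrt N\le3\dim W\,(1+\log(1+B^2/\gamma))$. The logarithmic factor is absorbed by enlarging $C$. ∎

## D Forecasting Proof

*Proof of Theorem 3.4.* **The kernel.** Choose $D\ge1$ with $R\lambda_{D+1}^{-1/2}\le r/8$, and let $P$ project onto the first $D$ eigenvectors of $A$. Then $|u_t-Pu_t|\le r/8$ for every frame.

In the range of $P$, let $\mathcal G$ consist of the points of norm at most $R+r$ in the cubic lattice of spacing $r/(8\sqrt D)$. Let $\chi_g(f)$ be the tensor-product hat function of the node $g$, evaluated at $Pf$. On every frame $\sum_g\chi_g(u_t)=1$. Moreover, $|u_t-g|\le r/4$ for each corner $g$ of a lattice cell containing $Pu_t$.

Let $\pi$ be the nearest-point projection onto the closed ball of radius $1/2$ in $\mathcal X$. Define

$$\Phi(f)=\bigoplus_{g\in\mathcal G}\chi_g(f)\,\Theta\Big(\pi\Big(\frac{f-g}r\Big)\Big),\qquad\kappa(f,f')=\langle\Phi(f),\Phi(f')\rangle.\tag{7}$$

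This feature map has three properties.

1. It is $C$-Lipschitz on $\mathcal X$, and $|\Phi|^2\le4/3$.
2. It is $(C,r/4,C)$-analytic along $u$. To see this, classify times by a cell containing $Pu_t$. Within a class only the corners of that cell contribute, their hat functions are polynomials, and $\pi$ acts as the identity. Now use (P1), (P2) and $\|\Theta\|_{1/2}=2$.
3. There is a linear operator $\Lambda$ with $\|\Lambda\|\le C$ and $u_{t+1}=\Lambda\Phi(u_t)$ for all $t$. Indeed, Lemma C.1 gives $S_g(w)=\Lambda_g\Theta(w/r)$ with $\|\Lambda_g\|\le17R$, and we take $\Lambda(\bigoplus_g\phi_g)=\sum_g\Lambda_g\phi_g$.

**One step.** By property 3, the iteration (1) has the closed form

$$O_m=\Lambda\big(I-(I-\eta\Sigma_t)^m\big)\Phi.$$

For $t\le n$ we have $0\preceq\eta\Sigma_t\preceq I$. So $O_m$ is $C$-Lipschitz, uniformly in $t$ and $m$.

Put $\gamma=\exp(-c_*(\log n)^{2+a})$ and $h_*=\lfloor n^{1/4}\rfloor$. If $c_*$ is small, Lemma C.2 shows that all but $\sqrt n$ times are $(\gamma,h_*)$-good. The assumed depth gives $\eta m\ge1/\gamma$, and hence $(1-\eta x)^{2m}\le\gamma/(\gamma+x)$ on $[0,1/\eta]$. At a good time $t$, for $t\le t'<t+h_*$,

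$$|O_m(u_{t'})-u_{t'+1}|=|\Lambda(I-\eta\Sigma_t)^m\Phi(u_{t'})|\le C\sqrt\gamma.$$

**The rollout.** The errors $e_h=|\hat u_{t,h}-u_{t+h}|$ satisfy $e_0=0$ and $e_{h+1}\le Ce_h+C\sqrt\gamma$ for $h<h_*$. Thus $e_h\le C_1^h\sqrt\gamma$ for a constant $C_1\ge2$. This is at most $\gamma^{1/4}$ for $h\le\log(1/\gamma)/(4\log C_1)$, a range that lies below $h_*$ for large $n$. ∎

## E Softmax Attention Proof

**Lemma E.1.** *For every integer $p\ge2$ there is an $\mathcal X$-valued polynomial $\Psi$ of degree at most $Cp$ with $\|\Psi\|_1\le C^p$ and $\sup_t|\Psi(u_t)-u_{t+1}|\le C4^{-p}$.*

*Proof.* Keep $D$ and $P$ from Appendix D. Let $B_g$ be the tensor-product Bernstein basis on $[-R,R]^D$, of degree $p'$ in each variable and indexed by its nodes $g$. On the cube these polynomials are nonnegative and sum to one. Hoeffding's inequality gives

$$\sum_{g:\,|g-x|>r/8}B_g(x)\le2De^{-cp'}.$$

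Let $T_g$ be the truncation of $S_g$ to degree $p$, and put $\Psi(f)=\sum_gB_g(Pf)\,T_g(f-g)$.

If $|g-Pu_t|\le r/8$, then $|u_t-g|\le r/4$, so $|T_g(u_t-g)-u_{t+1}|\le17R\,4^{-p}$. For every other node the same difference is at most $C^p$. Taking $p'$ to be a large constant multiple of $p$ proves the error bound. The norm bound follows from (P1), (P2) and $\sum_g\|B_g(P\,\cdot)\|_1\le(1+1/R)^{Dp'}$. ∎

*Proof of Theorem 3.5.* The kernel $e^{\langle f,f'\rangle}$ has feature map $\Phi(f)=\bigoplus_lf^{\otimes l}/\sqrt{l!}$, which is $(1,R,C)$-analytic along $u$ by (P1). Fix $1\le t\le n$ and write

$$\phi_s=\Phi(u_s),\qquad Z(f)=\sum_{s<t}e^{\langle f,u_s\rangle},\qquad\zeta=ne^{R^2},\qquad\tilde\Sigma=\sum_{s<t}\frac{\phi_s\phi_s^*}{Z(u_s)}.$$

On frames, $te^{-R^2}\le Z\le\zeta$. The nonzero eigenvalues of $\tilde\Sigma$ are those of the stochastic matrix $[H(u_s,u_{s'})]_{s,s'<t}$. Hence $\Sigma_t/\zeta\preceq\tilde\Sigma\preceq I$.

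Put $g_m(x)=\sum_{\ell<m}(1-x)^\ell$. Induction in (1) gives

$$Z(f)\,O_m(f)=\sum_{s<t}u_{s+1}\,\langle\phi_s,g_m(\tilde\Sigma)\Phi(f)\rangle.$$

Take $\Psi$ from Lemma E.1 and write $u_{s+1}=\Psi(u_s)+\delta_s$. Multiplying power series, we have $Z\Psi=\Lambda\Phi$ for a linear operator $\Lambda$. Since $(i+l)!\le2^{i+l}i!\,l!$,

$$\|\Lambda\|\le t\sum_{i,l}\sqrt{(i+l)!}\,\|\Psi_i\|\frac{R^l}{l!}\le t\,e^{Cp\log p}.$$

Also $\sum_{s<t}\Psi(u_s)\phi_s^*=\Lambda\tilde\Sigma$. Therefore

$$O_m(u_t)-u_{t+1}=-\delta_t+\frac1{Z(u_t)}\Big(\sum_{s<t}\delta_s\langle\phi_s,g_m(\tilde\Sigma)\phi_t\rangle-\Lambda(I-\tilde\Sigma)^m\phi_t\Big).\tag{8}$$

Put $\gamma=\zeta/m$, which lies in $[1/m,1/2]$. By Lemma C.2 and the upper bound on $m$, all but $\sqrt n$ times are $(\gamma,1)$-good. At such a time,

$$\langle\phi_t,(m^{-1}I+\tilde\Sigma)^{-1}\phi_t\rangle\le\zeta.$$

On $[0,1]$ we have $(1-x)^{2m}\le m^{-1}/(m^{-1}+x)$ and $xg_m(x)^2\le2/(m^{-1}+x)$. It follows that

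$$|(I-\tilde\Sigma)^m\phi_t|^2\le\zeta/m,\qquad\sum_{s<t}\langle\phi_s,g_m(\tilde\Sigma)\phi_t\rangle^2\le2\zeta^2.$$

By Cauchy–Schwarz, (8) has norm at most $Cn(4^{-p}+e^{Cp\log p}m^{-1/2})$. Take $p=\lfloor c\log m/\log\log m\rfloor$ with $c$ small. ∎

*Proof of Corollary 3.6.* Both proofs give their bound at every good time. Deleting the earliest examples decreases $\Sigma_n$, so it cannot turn a failing time into a good one. By stationarity, $\mathbb P(n\text{ fails})\le\mathbb P(t\text{ fails})$ for every $t\le n$. Summing over $1\le t\le n$ gives $n\,\mathbb P(n\text{ fails})\le\sqrt n$. ∎

## F Lower Bound Proof

Let $L=\operatorname{diag}(C_0k^a)$ in the eigenbasis of $A$, and put $\mu_k=e^{-C_0k^a}$. This $L$ satisfies the dissipation condition. The next lemma reads a past input off the damped modes.

**Lemma F.1.** *For $0\le j<J$ there are numbers $c_{jk}$, $J<k\le2J$, with $|c_{jk}|\le\exp(CJ^{1+a})$, such that $w_{ji}=\sum_kc_{jk}\mu_k^i$ satisfies*

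$$w_{ji}=0\ \ (0\le i<j),\qquad w_{jj}=1,\qquad\sum_{i>j}|w_{ji}|=o(1)$$

*as $J\to\infty$, uniformly in $j$.*

*Proof.* Expand in partial fractions:

$$\frac{x^j}{\prod_{J<k\le2J}(1-\mu_kx)}=\sum_k\frac{c_{jk}}{1-\mu_kx},\qquad c_{jk}=\mu_k^{-j}\prod_{l\ne k}(1-\mu_l/\mu_k)^{-1}.$$

The $w_{ji}$ are the Taylor coefficients of this function. They are nonnegative, and those with $i>j$ sum to $\prod_k(1-\mu_k)^{-1}-1=o(1)$. For $l\ne k$ we have $|l^a-k^a|\ge c/J$, so $|1-\mu_l/\mu_k|\ge c/J$. Hence $|c_{jk}|\le e^{CJ^{1+a}}(CJ)^J$, which gives the bound. ∎

*Proof of Theorem 3.7.* **The equations.** Identify the first six coordinates with $x=(x_1,x_2,x_3)\in\mathbb C^3$, and call the remaining coordinates $y=(y_k)_{k>6}$. Let $\varphi$ be a real polynomial in $y$. Let $F$ cancel $L$ on the first six coordinates. Divide each period into four equal stages, and write $s\in[0,1)$ for the fractional part of time.

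1. $\dot x_3=4x_1x_2$, and $\dot y_k=-C_0k^ay_k+2^{-k}\operatorname{Re}x_2$.
2. $\dot x_1=-4x_3\bar x_2$.
3. $x$ follows a rotation whose total effect is $(x_1,x_2,x_3)\mapsto(x_2,x_3,x_1)$.
4. $\dot x_2=4i\,\varphi(e^{-(1-s)L}y)\,x_2$.

Unlisted components of $x$ stay fixed, and $\dot y=-Ly$ in stages 2–4.

Suppose $x(t)=(e^{i\theta_{t-1}},e^{i\theta_t},0)$ at an integer time $t$. The first three stages produce $(e^{i\theta_t},e^{i(\theta_t+\theta_{t-1})},0)$. During stage 4 the argument of $\varphi$ is constant and equal to $y(t+1)$. So $x(t+1)$ has the same form as $x(t)$, with

$$\theta_{t+1}=\theta_t+\theta_{t-1}+\varphi(y(t+1)),\qquad y_k(t+1)=\mu_ky_k(t)+\beta_k\cos\theta_t,\tag{9}$$

where $\beta_k=2^{-k}\int_0^{1/4}\mu_k^{1-s}\,ds\ge2^{-k-2}\mu_k$.

For every $\varphi$ we have $|x|^2\le3$ at all times, and the bounds $|y_k|\le2^{-k}/(C_0k^a)$ are preserved. Under these bounds $|u|_{\mathcal V}\le R:=(3\lambda_6+1)^{1/2}$. If $\|\varphi\|_{20R}\le1$, the trajectory is admissible with a constant $M$ depending only on $A$.

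**A noisy orbit.** Let $\varepsilon=\exp(-C_1(\log n)^{2+a})$, with $C_1$ chosen below. Take $(\theta_0,\theta_{-1})$ uniform on $(\mathbb R/2\pi\mathbb Z)^2$. Take independent variables $\xi_t$, $t\in\mathbb Z$, uniform on $[-\varepsilon,\varepsilon]$. For all integers $t$ define

$$\theta_{t+1}=\theta_t+\theta_{t-1}+\xi_t,\qquad y_k(t+1)=\beta_k\sum_{i\ge0}\mu_k^i\cos\theta_{t-i}.\tag{10}$$

These $y_k$ obey the bounds above. We show that, with probability at least $3/4$, some $\varphi$ with $\|\varphi\|_{20R}\le1$ satisfies

$$\varphi(y(t+1))=\xi_t\qquad(0\le t<2n).\tag{11}$$

On that event, (9) shows that frames $0,\dots,2n$ of the noisy orbit are those of an admissible trajectory.

**Recent histories are nearly orthogonal.** Put $J=\lceil5000\log n\rceil$ and $v_t=\sqrt{2/J}\,(\cos\theta_{t-j})_{0\le j<J}$. Then

$$\langle v_t,v_{t'}\rangle=\frac1J\sum_{j<J}\cos(\theta_{t-j}-\theta_{t'-j})+\frac1J\sum_{j<J}\cos(\theta_{t-j}+\theta_{t'-j}).$$

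Condition on all the $\xi_t$. Fix one of these two sums, excluding the first when $t=t'$.

The matrix $T=\begin{pmatrix}1&1\\1&0\end{pmatrix}$ is unimodular and has no eigenvalue of modulus one. So the relevant integer matrix $T^t\pm T^{t'}$ is nonsingular and preserves the uniform distribution on the torus. After reindexing, the sum is therefore

$$U=\sum_{j=1}^J\cos(\mathsf f_j\vartheta+\sigma_j).$$

Here $\mathsf f_1=\mathsf f_2=1,\ \mathsf f_3=2,\dots$ are the Fibonacci numbers, and $\vartheta$ is uniform and independent of the phases $\sigma_j$.

Among indices of one parity, each $\mathsf f_j$ exceeds the sum of its predecessors. Hence every nonempty product of distinct cosines from one parity class has mean zero. Apply $e^{\lambda x}\le\cosh\lambda+x\sinh\lambda$, valid for $|x|\le1$, within each class, and apply Cauchy–Schwarz between the two classes. This gives $\mathbb Ee^{\lambda U}\le e^{\lambda^2J}$ for all real $\lambda$, so $\mathbb P(|U|>J/20)\le2e^{-J/1600}$.

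By a union bound, for large $n$, with probability at least $3/4$,

$$|\langle v_t,v_{t'}\rangle-\mathbf 1_{t=t'}|\le\tfrac1{10}\qquad(0\le t,t'<2n).$$

**Interpolating the noise.** Work on this event. Define the linear map

$$\mathcal Dy=\sqrt{2/J}\,\Big(\sum_kc_{jk}y_k/\beta_k\Big)_{0\le j<J}.$$

By Lemma F.1, $\|\mathcal D\|\le\exp(CJ^{1+a})$, and $\tilde v_t=\mathcal Dy(t+1)$ is within $o(1)$ of $v_t$. For large $n$ we thus have $|\tilde v_t|^2\in[\frac34,\frac54]$ and $|\langle\tilde v_t,\tilde v_{t'}\rangle|\le\frac14$ for $t\ne t'$.

Let $p=\lceil\log_3(4n)\rceil$. The matrix $[\langle\tilde v_t,\tilde v_{t'}\rangle^p]$ has diagonal entries at least $(3/4)^p$. In each row, the absolute values of the off-diagonal entries sum to at most $\frac12(3/4)^p$. So (11) is solved by

$$\varphi(y)=\sum_{0\le t<2n}\alpha_t\langle\tilde v_t,\mathcal Dy\rangle^p,\qquad|\alpha_t|\le2(4/3)^p\varepsilon.$$

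Its norm satisfies

$$\|\varphi\|_{20R}\le4n\varepsilon\,(C\|\mathcal D\|)^p\le\varepsilon\exp\!\big(C(\log n)^{2+a}\big).$$

This is at most $1$ once $C_1$ is large.

**The noise cannot be forecast.** Return to the unconditioned process (10). Fix $1\le t\le n$ and $1\le h\le n$, and condition on $(\theta_0,\theta_{-1})$ and all $\xi_s$ with $s\ne t$. This determines frames $0,\dots,t$, and hence the forecast. Meanwhile $\theta_{t+h}$ is a constant plus $\mathsf f_h\xi_t$.

Put $\delta=\min(1,\mathsf f_h\varepsilon)/20$. A disc of radius $\delta$ meets the unit circle in an arc of length at most $\pi\delta$. Looking at the coordinate $x_2$, we get

$$\mathbb P\big(|\hat u_{t,h}-u_{t+h}|\le\delta\big)\le\frac{\pi\delta\,(1+\mathsf f_h\varepsilon/\pi)}{2\mathsf f_h\varepsilon}\le\frac18.$$

Apply this with $h=1$ and with $h=\lceil C(\log n)^{2+a}\rceil$. Here $C$ is large enough that $\mathsf f_h\varepsilon\ge1$ and $\varepsilon/20\ge\exp(-C(\log n)^{2+a})$.

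The expected number of times $t\le n$ at which either forecast succeeds is at most $n/4$. By Markov's inequality, this number is at most $n/2$ with probability at least $1/2$. That event intersects the interpolation event, which has probability at least $3/4$. Any outcome in the intersection gives the required trajectory. ∎

## G Linear Equations Proof

*Proof of Proposition 3.8.* **Upper bound.** Let $X(s)$ and $Y(s)$ be the Gram matrices of $u(s),\dots,u(s+n-1)$ in $\mathcal X$ and $\mathcal V$. The computation leading to (5) now gives $\dot X\preceq-Y+CX$. Since this holds for every $n$, the map $u_s\mapsto u_{s+1}$ extends to a linear map $S$ of norm at most $C$ on the span of the frames.

Let $P_n$ project onto $\operatorname{span}(u_0,\dots,u_{n-1})$. The limit of (1) is $SP_n$, so the error is at most $C|u_n-P_nu_n|$. If $u_0,\dots,u_{n-1}$ are dependent, their span is $S$-invariant and the error is zero.

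Otherwise, note that $\operatorname{tr}(X^{-1}Y)\ge\lambda_1+\dots+\lambda_n$ whenever $X$ is invertible, by Ky Fan's principle. As in Lemma A.1, this gives $\det X(1)\le e^{Cn-cn^{1+a}}\det X(0)$. Dividing by the Gram determinant of $u_1,\dots,u_{n-1}$ yields

$$\operatorname{dist}\big(u_n,\operatorname{span}(u_1,\dots,u_{n-1})\big)^2\le R^2e^{Cn-cn^{1+a}}.$$

**Lower bound.** Use $L$ from Appendix F. Call the first coordinate $x$, and let the others decay freely as $y_k(t)=2^{-k}\mu_k^t$. Lemma F.1, with $J=n+2$ and $j=n+1$, gives a linear functional $\ell$ of norm at most $e^{Cn^{1+a}}$. It satisfies $\ell(y(t))=0$ for integers $0\le t\le n$, and $\ell(y(n+1))=1$.

With $s$ the fractional part of time, consider the two equations

$$\dot x=-C_0x\pm\ell(e^{-(1-s)L}y)/\|\ell\|,\qquad x(0)=0.$$

Both trajectories are admissible for some $R,M$ independent of $n$. Their frames agree through time $n$ and differ by at least $c/\|\ell\|$ at time $n+1$. Every forecaster errs by at least half this amount on one of them. ∎
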